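# HOW LARGE MUST A CONTROLLED PROGRAMMING PROBLEM BE?

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex program whose constraints are controlled by players, or by committees with veto members, generates a totally balanced game under the conditions of Dubey and Shapley. We ask how large the program must be to reproduce a given $p$-person totally balanced game within a factor $\alpha$. Inequalities may be controlled by arbitrary veto committees, and equalities by individuals. The nonlinear terms may be arbitrary functions of the admissible kinds, with at most $k$ arguments each. A random construction gives games for which the size $r$ must satisfy $(k+1)\log(p+r)=\Omega(p/\alpha)$. Conversely, linear programs with veto committees of size $O(p^2 2^{4p/\alpha})$ suffice whenever the nonzero worths lie between $1$ and $2^p$. For such games and fixed $k$, the exponent is thus determined up to a constant factor, and the best ratio attainable at polynomial size is of order $p/\log p$. Finally, every totally balanced game is generated exactly by an individually controlled linear program of size $O(1.65^p)$, in place of the classical $2^p$.

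## 1. Introduction

This paper asks how much of the class of totally balanced games can be reached by controlled programming problems (CPPs) of moderate size. In a CPP, as introduced by Dubey and Shapley [5], the right-hand sides of a convex program are released or withheld by players or committees, and a coalition is worth the optimum it can attain. Their conclusion, total balancedness, admits no qualitative strengthening, because every totally balanced game comes from the direct market of Shapley and Shubik [18]. But to write that market as a program takes either $2^p-1$ variables or a nonlinear function of $p$ arguments.

The model of [5] offers two possible shortcuts. A single committee can be any of doubly exponentially many simple games, and a single convex function of one variable has infinitely many parameters. We determine, up to a constant factor in the exponent, what these devices save in the worst case.

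Our main result (Sec. 4, Theorem 1) is that some totally balanced games cannot be approximated within a factor $\alpha$ unless

$$(k+1)\log(p+r)\ \ge\ c\,p/\alpha .$$

Here $r$ counts variables, constraints and nonlinear terms, $k$ bounds the number of arguments of a term, and $c>0$ is an absolute constant. Nothing is charged for the complexity of the committees, the shapes of the terms, or the precision of the coefficients. Committees must have veto members and may control only inequalities.

Secs. 2 and 3 fix the notation and the model, and Sec. 5 comments on the hypotheses. In Sec. 6 we show that the exponent $p/\alpha$ is attained by linear programs with committees, for games whose nonzero worths lie in $[1,2^p]$. In Sec. 7 we represent every totally balanced game exactly by a linear program of size $O(1.65^p)$, without committees. For that problem a gap remains, our lower bound being of order $2^{p/2}$.

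Three lines of earlier work are close to ours.

(1) Representations by markets, linear production and flows are treated in [18, 15, 13], and committee control is developed further in [4]. Hart [9] studied the number of commodities that a representing market needs. There the utility functions may depend on all the commodities, and the representation is exact.

(2) Sprumont [20] connected sums of veto-controlled simple games with population monotonic allocation schemes. Immorlica, Mahdian and Mirrokni [12] showed that such schemes can be off by a factor linear in $p$. In our terms these results concern programs that merely add up what the committees supply. We allow a whole convex program to act on those supplies.

(3) Rothvoß [16] obtained exponential lower bounds for extended formulations by rounding and counting, a method since carried to other prescribed cones [2, 3]. Hrubeš and Talebanfard [11] bound the size of linear programs that recognize subsets of the cube. These arguments count descriptions of the whole program, and in our model there are far too many. We use Rothvoß's rounding locally, on many blocks of nested coalitions within which a committee contributes only a matrix of rank two. The main task is to build a game in which some block stays hard after an error of a factor $\alpha$ is allowed.

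## 2. Notation

The players form a set $P$ with $|P|=p\ge2$. Inclusion is nonstrict, and logarithms are to base 2. We write $1_T$ for the incidence vector of $T$, and $y(T)=\sum_{i\in T}y_i$. The bracket $[\,\cdot\,]$ is 1 or 0 according as the enclosed statement is true or false.

A *game* is a function $v:2^P\to\mathbb R$ with $v(\emptyset)=0$. It is *totally balanced* if every subgame has a nonempty core. That is, for each $S$ there is a $y\in\mathbb R^S$ with $y(S)=v(S)$ and $y(T)\ge v(T)$ for all $T\subset S$.

For a nonnegative matrix $M$, $\operatorname{rk}_+M$ is the least number of nonnegative matrices of rank one with sum $M$.

## 3. Size and Arity

By a *program* we mean a family of problems, one for each coalition $S$:

$$\begin{aligned}
\text{MAXIMIZE } f(x)\ \text{ subject to }\ & x\in\mathbb R^n_+,\\
& g_j(x)\le a_j(S), && j\in C_1,\\
& g_j(x)= a_j(S), && j\in C_2 .
\end{aligned}$$

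Here $a_j(S)$ equals a constant $a_j\ge0$ if $S$ is winning in the $j$-th committee, a monotone simple game, and equals $0$ otherwise. We impose four conditions.

**(I)** If $a_j>0$, some player $i(j)$ belongs to every winning coalition of the $j$-th committee.

**(II)** For $j\in C_2$ the function $g_j$ is linear, and if $a_j>0$ then $a_j(S)=a_j\,[i(j)\in S]$.

**(III)** Each of $-f$ and $g_j$, $j\in C_1$, is a linear form plus finitely many *terms* $\varphi_e(B_ex)$. The map $B_e$ is linear, and $\varphi_e$ is convex on $B_e\mathbb R^n_+$ with $\varphi_e(0)=0$. Each term is of one of two kinds:

- *homogeneous*, meaning that $\varphi_e$ is positively homogeneous of degree one; or
- *private* to a player $i(e)$, meaning that $B_ex=0$ whenever $x$ is feasible for a coalition that excludes $i(e)$.

**(IV)** The maximum, denoted $w(S)$, is attained for every $S$.

The two kinds of term cover the convex homogeneous and the convexly separable functions of [5]. Our only added restriction is the individual control of equalities, without which total balancedness itself fails (Remark 2).

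The *size* $r$ of a program is its total number of variables, constraints and terms. Its *arity* $k$ is the largest rank of a map $B_e$, with $k=0$ for a linear program. Thus $k\le r$, and we may take each $B_e$ to map into $\mathbb R^k$. The program *$\alpha$-approximates* a nonnegative game $v$ if

$$v(S)\le w(S)\le\alpha\,v(S),\qquad\text{all } S\subset P.$$

## 4. The Lower Bound

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $p\ge2$ and $\alpha\ge1$ there is a totally balanced game $v$ on $p$ players, with all worths in $\{0\}\cup[1,p]$, such that every program of size $r$ and arity $k$ that satisfies (I)–(IV) and $\alpha$-approximates $v$ has*

$$(k+1)\log(p+r)\ge c\,p/\alpha. \tag{4.1}$$

We need three lemmas. The first adapts the factorization theorems of [21, 8] to committees. The restriction to nested pairs $T\subset S$ is what makes the committees harmless.

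**Lemma 1.** *Let a program of size $r$ and arity $k$ satisfy (I)–(IV). Then there are vectors $y^S\in\mathbb R^P$, vanishing outside $S$ and with $y^S(S)=w(S)$, and matrices $M_1,\dots,M_r$ of rank at most $k+2$, such that for all $T\subset S$*

$$y^S(T)-w(T)=\sum_{\nu=1}^rM_\nu(S,T),\qquad\text{and each } M_\nu(S,T)\ge0 .$$

*Proof.* Fix an optimal solution $x^T$ for each $T$. Put $\sigma_e(T)=[i(e)\in T]$ for a private term and $\sigma_e(T)=0$ for a homogeneous one. Let $K_e\subset\mathbb R^{k+2}$ be the polyhedral cone generated by the vectors

$$b_e(T)=\big(\sigma_e(T),\ B_ex^T,\ \varphi_e(B_ex^T)\big),\qquad T\subset P.$$

If $(\sigma_e(S),\xi,s)\in K_e$, then $\varphi_e(\xi)\le s$. For a homogeneous term this is sublinearity. For a private term the generators with first coordinate $0$ vanish. The given point is therefore either zero or a convex combination of generators, and convexity applies.

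Fix $S$. Replace each term by a free variable $s_e$, so that $f$ and $g_j$ become linear forms $F(x,s)$ and $G_j(x,s)$. Add the constraints $(\sigma_e(S),B_ex,s_e)\in K_e$. The resulting linear program has value at most $w(S)$ by the preceding paragraph, and it attains this value at $x^S$.

By duality there are numbers $\pi_j$, nonnegative for $j\in C_1$, a vector $\mu\ge0$, and vectors $d_e$ in the dual cones of the $K_e$, all depending on $S$, such that identically in $(x,s)$

$$w(S)-F(x,s)=\sum_j\pi_j\big(a_j(S)-G_j(x,s)\big)+\mu\cdot x+\sum_e d_e\cdot(\sigma_e(S),B_ex,s_e). \tag{4.2}$$

Let $d_{e0}$ be the first coordinate of $d_e$, and define

$$y^S_i=\sum_{j:\,a_j>0,\ i(j)=i}\pi_ja_j(S)\ +\sum_{e\text{ private to }i}d_{e0}\,\sigma_e(S).$$

This vanishes for $i\notin S$, and the constant part of (4.2) says that $y^S(S)=w(S)$.

Now let $T\subset S$. Evaluate the linear part of (4.2) at $x=x^T$, $s_e=\varphi_e(B_ex^T)$, and add $y^S(T)$. We obtain

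$$y^S(T)-w(T)=\sum_j\pi_j\big(a_j(S)[i(j)\in T]-g_j(x^T)\big)+\mu\cdot x^T+\sum_ed_e\cdot b_e(T),$$

where $a_j(S)[i(j)\in T]$ is read as $0$ if $a_j=0$.

As matrices in $(S,T)$, each constraint contributes a summand of rank at most 2, each variable one of rank at most 1, and each term one of rank at most $k+2$. The last two kinds are nonnegative. For $j\in C_1$ and $T\subset S$, monotonicity and (I) give

$$a_j(S)[i(j)\in T]\ge a_j(T)\ge g_j(x^T).$$

For $j\in C_2$ both relations are equalities, by (II). ∎

The second lemma uses the rounding method of [16]. The cones are not prescribed in advance, so they too are encoded.

**Lemma 2.** *Let $s,\kappa\ge1$ be integers and put $D=p+1+s\kappa$. There is a collection $\mathcal X(s,\kappa)$ of subsets of $2^P$, with $\log|\mathcal X(s,\kappa)|\le D^{10\kappa}$, having the following property.*

*Let $(y^h)$ be a finite family in $\mathbb R^P_+$ with every $y^h(P)\le4p$, and let $A\subset2^P$. Suppose the matrix $(y^h(T)-1)$, with columns $T\in A$, is a sum of $s$ nonnegative matrices of rank at most $\kappa$. Then some $X\in\mathcal X(s,\kappa)$ contains $A$ and satisfies $y^h(T)\ge3/4$ for all $h$ and all $T\in X$.*

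*Proof.* Put $\varepsilon=1/(64D^3)$, and let $\Gamma$ be the set of multiples of $\varepsilon$ in $[-1,1]$. Since $D\ge3$, we have $|\Gamma|\le D^8$.

A *description* consists of a matrix $\tilde\Pi\in\Gamma^{D\times D}$ and sets $\Gamma_1,\dots,\Gamma_s\subset\Gamma^\kappa$. It defines the family $X$ of all $T$ for which

$$\|\tilde\Pi\zeta\|_\infty\le2D\varepsilon\quad\text{for some }\zeta=(1_T,1,\gamma_1,\dots,\gamma_s),\ \ \gamma_\nu\in\Gamma_\nu. \tag{4.3}$$

Let $\mathcal X(s,\kappa)$ consist of these families. The logarithm of their number is at most $8D^2\log D+sD^{8\kappa}\le D^{10\kappa}$.

Now let $(y^h)$ and $A$ be given. If $A$ is empty, take $X=\emptyset$. Otherwise each summand has entries in $[0,4p]$. Among the columns of the $\nu$-th summand, choose a basis of the column space with the greatest volume. By Cramer's rule, all columns have coefficients in $[-1,1]$ in this basis. After padding with zeros, the summand therefore has the form

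$$u_\nu(h)\cdot b_\nu(T),\qquad u_\nu(h)\in[0,4p]^\kappa,\quad b_\nu(T)\in[-1,1]^\kappa .$$

Define vectors in $\mathbb R^D$ by

$$\xi(h)=(y^h,-1,-u_1(h),\dots,-u_s(h)),\qquad \eta(T)=(1_T,1,b_1(T),\dots,b_s(T)).$$

Then $\|\xi(h)\|_1\le4D^2$, and $\xi(h)\cdot\eta(T)=0$ for $T\in A$. Let $\Pi$ be the orthogonal projection onto the span of the $\xi(h)$. Its entries lie in $[-1,1]$; round them to $\Gamma$ to obtain $\tilde\Pi$. Let $\Gamma_\nu$ consist of the rounded vectors $b_\nu(T)$, $T\in A$, and let $X$ be the family so described.

If $T\in A$, take for $\zeta$ the rounding of $\eta(T)$. Since $\Pi\eta(T)=0$, we have $\tilde\Pi\zeta=(\tilde\Pi-\Pi)\zeta+\Pi(\zeta-\eta(T))$, and (4.3) follows. Thus $A\subset X$.

If $T\in X$, with $\zeta$ as in (4.3), then $\|\Pi\zeta\|_\infty\le3D\varepsilon$. Hence $|\xi(h)\cdot\zeta|=|\xi(h)\cdot\Pi\zeta|\le12D^3\varepsilon$. Also $u_\nu(h)\cdot\gamma_\nu\ge-4p\kappa\varepsilon$, because this product was nonnegative before rounding. Therefore

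$$y^h(T)-1=\xi(h)\cdot\zeta+\sum_\nu u_\nu(h)\cdot\gamma_\nu\ \ge\ -16D^3\varepsilon=-\tfrac14 .\qquad∎$$

The third lemma lets a coalition display a label that can be verified in many ways, none of which leans heavily on any one player. Repeating each of $\ell$ bits $q$ times would do this with $2q\ell$ players. To reach the exponent $p/\alpha$ we must save a factor $\log q$. We do so by concatenating two known devices for producing induced matchings: Behrend's sphere [1], as in [17] (compare also [6]), and the edges of a cube (see [7]).

**Lemma 3.** *Let $q=2^m$ with $m\ge8$, and let $Z$ be a set of $2^\ell$ labels, $\ell\ge1$. There is a set $R$, called a register, with $|R|\le24q\lceil9\ell/m\rceil$, and for each $z\in Z$ there are a subset $R(z)\subset R$ and a random subset of $R(z)$, whose possible values are called the keys of $z$, such that:*

*(a) no key of $z$ is contained in $R(z')$ for $z'\ne z$;*

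*(b) each element of $R$ lies in the random key of $z$ with probability at most $4/q$.*

*Proof.* Let $d\ge2$ be the largest integer with $N:=(2d^3)^d\le q$. Then

$$m<(d+1)\log\big(2(d+1)^3\big)\le9d\log d,$$

so $d^d\ge2^{m/9}$. We first treat the labels $z\in\{0,\dots,d-1\}^d$.

Put $Q=d^3$. The inner product of any two labels lies in $[0,Q)$. For $u\in(\mathbb Z/Q)^d$, write the pair $(u\cdot z\bmod Q,\ z\cdot z)$ as six digits in base $d$, denoted $\tau_1(z,u),\dots,\tau_6(z,u)$.

A *cell* is a triple $(u,\omega,\nu)$ with $u\in(\mathbb Z/Q)^d$, $\omega=(\omega_0,\dots,\omega_{d-1})\in\mathbb F_2^d$, and $1\le\nu\le6$. Each cell holds two elements, marked 0 and 1, making $12N$ elements in all. From each cell, $R(z)$ takes the element marked $\omega_{\tau_\nu(z,u)}$.

To form a key of $z$, draw $(u,\omega)$ uniformly and take the elements of $R(z)$ in the cells

$$(u',\omega,\nu),\quad (u',\omega+e_{\tau_\nu(z,u')},\nu),\qquad u'\in\{u,u+z\},\ \ 1\le\nu\le6, \tag{4.4}$$

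where $e_\tau$ is a unit vector. For each $\nu$, each of these four cells is uniformly distributed over $N$ possibilities. So no element is used with probability above $4/N$.

The two elements taken for a given $(u',\nu)$ have opposite marks. Both can lie in $R(z')$ only if $\tau_\nu(z',u')=\tau_\nu(z,u')$. If the whole key lies in $R(z')$, then $z'\cdot z'=z\cdot z$, and $u'\cdot z'\equiv u'\cdot z \pmod Q$ for both values of $u'$. Subtracting gives $z\cdot z'\equiv z\cdot z$, hence $z\cdot z'=z\cdot z$. It follows that $\|z-z'\|^2=0$.

Next take $\lceil q/N\rceil$ disjoint copies, all displaying the same label, and draw the key from a uniformly chosen copy. This uses at most $24q$ elements and gives (b). Finally, encode each member of $Z$ by a string of $\lceil9\ell/m\rceil$ such labels. Use a separate system for each place in the string, and take unions of the displayed sets and of the keys. ∎

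**Proof of Theorem 1.** Choose $q=2^m$ with $256\alpha\le q<512\alpha$, and put

$$\ell=\lfloor p/(500q)\rfloor,\qquad t=6\ell .$$

If $\alpha>p$ or $\ell<4m$, then $p/\alpha=O(\log p)$, and (4.1) holds for every game once $c$ is small enough. We therefore assume $\alpha\le p$ and $\ell\ge4m\ge32$.

*States and lines.* Take a linear code $Z\subset\mathbb F_2^t$ of dimension $\ell$ whose nonzero words have at least $t/4$ ones. A random generator matrix fails to give one with probability at most $2^\ell e^{-t/8}<1$.

A *state* is an array $h=(z_0,\dots,z_m)\in\Omega:=Z^{m+1}$. Its $g$-th column is denoted $h[g]\in\mathbb F_2^{m+1}$, for $1\le g\le t$. A *direction* is a vector $\delta=(1,\delta_1,\dots,\delta_m)\in\mathbb F_2^{m+1}$; there are $q$ of them. The *line* through $h$ in direction $\delta$ consists of the states

$$(z_0+z,\ z_1+\delta_1z,\ \dots,\ z_m+\delta_mz),\qquad z\in Z. \tag{4.5}$$

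There are $q|\Omega|/2^\ell=2^{m+\ell m}$ lines. For $1\le i\le m$ and $\beta\in\mathbb F_2$, put $\lambda_{i\beta}(h)=z_i+\beta z_0\in Z$. A state $h'$ lies on the line (4.5) if and only if $\lambda_{i\delta_i}(h')=\lambda_{i\delta_i}(h)$ for every $i$.

*Players and teams.* The players are the members of $P_0=\{1,\dots,t\}\times\mathbb F_2^{m+1}$ and of $2m$ disjoint registers $R_{i\beta}$, each with label set $Z$. Their number is at most

$$12q\ell+48qm\,(1+9\ell/m)\le500q\ell\le p .$$

Any remaining players are dummies. To each state attach the coalition

$$S(h)=P_0\cup\bigcup_{i,\beta}R_{i\beta}\big(\lambda_{i\beta}(h)\big).$$

A *team of type* $(h,\delta)$ consists of the $t$ players $(g,h[g]+\delta)$, together with one key of $\lambda_{i\delta_i}(h)$ in the register $R_{i\delta_i}$ for each $i$. Teams have three properties.

(i) *A team of type $(h',\delta)$ lies in $S(h)$ if and only if $h'$ is on the line through $h$ in direction $\delta$.* This follows from Lemma 3(a).

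(ii) *If it does, and $h'\ne h$, it contains at least $t/4$ of the $t$ players $(g,h[g])$.* Indeed, $h'$ has the form (4.5) with $z\neq0$, and $h'[g]+\delta=h[g]$ wherever $z$ has a one.

(iii) *For every $h$ and every $y\in\mathbb R^P_+$, there are a direction $\delta$ and a team $T$ of type $(h,\delta)$ with $y(T)\le4y(P)/q$.* To see this, draw $\delta$ uniformly and draw the keys as in Lemma 3. No player is then used with probability above $4/q$.

*The game.* Given $H\subset\Omega$, call a team *active* if it has a type $(h,\delta)$ with $h\notin H$. Define

$$v_H(S)=\max\Big\{\sum_{T\text{ active}}x_T:\ x\ge0,\ \ \sum_{T\ni i}x_T\le[i\in S]\ \text{ for all } i\in P\Big\}.$$

This is the game of a linear program with individual controls, so it is totally balanced by [5] (or by Lemma 1). Its worths lie in $\{0\}\cup[1,p]$, and active teams are worth at least 1. By (i) and (ii),

$$v_H(S(h))\le4,\qquad\text{all } h\in H. \tag{4.6}$$

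*Choice of $H$.* Let $\mathcal X^*$ be the union of the collections $\mathcal X(s,\kappa)$ for which

$$(p+1+s\kappa)^{10\kappa}\le2^{\ell/4}. \tag{4.7}$$

There are at most $2^{\ell/20}$ such pairs $(s,\kappa)$. For a line $L$ in direction $\delta$, and for $X\in\mathcal X^*$, put

$$E(L,X)=\{h\in L:\ \text{some team of type }(h,\delta)\text{ is not in }X\}.$$

These sets do not depend on $H$. The logarithm of their number is at most

$$m+\ell m+\ell/20+2^{\ell/4}\ \le\ \theta-2,\qquad\text{where }\theta:=2^{\ell-m-1}\ge2^{3\ell/4-1}.$$

Draw $H$ uniformly from the subsets of $\Omega$. The probability that it contains some $E(L,X)$ having $\theta$ or more elements is at most $1/4$. The probability that $|H|\ge|\Omega|/2$ is at least $1/2$. So we can fix $H$ such that

$$|H|\ge|\Omega|/2,\qquad\text{and } H\text{ contains no } E(L,X)\text{ with }|E(L,X)|\ge\theta. \tag{4.8}$$

Put $v=v_H$.

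*No small program approximates $v$.* Let a program of size $r$ and arity $k$ $\alpha$-approximate $v$. Suppose that (4.7) holds with $s=r+1$ and $\kappa=k+2$.

For $h\in H$, let $y^h$ be the vector $y^{S(h)}$ of Lemma 1. It is nonnegative, since $y^h_i\ge w(\{i\})\ge0$ for $i\in S(h)$. By (4.6), $y^h(P)\le4\alpha\le4p$. By (iii), there are a direction $\delta(h)$ and a team $T_h$ of type $(h,\delta(h))$ with

$$y^h(T_h)\le16\alpha/q<3/4. \tag{4.9}$$

Assign each $h\in H$ to the line through it in direction $\delta(h)$. Some line $L$, in direction $\delta$ say, receives a set $H_L$ of at least $|H|\,2^\ell/(q|\Omega|)\ge\theta$ states.

Let $A$ consist of all teams of the types $(h',\delta)$ with $h'\in L\setminus H$. These teams are active, and by (i) each of them lies in every $S(h)$ with $h\in H_L$. Hence, by Lemma 1,

$$y^h(T)-1=\big(y^h(T)-w(T)\big)+\big(w(T)-1\big),\qquad h\in H_L,\ T\in A,$$

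is a sum of $r+1$ nonnegative matrices of rank at most $k+2$.

Let $X\in\mathcal X^*$ be the family supplied by Lemma 2. Since $A\subset X$, we have $E(L,X)\subset H$. By (4.9), no $T_h$ with $h\in H_L$ belongs to $X$, so $H_L\subset E(L,X)$. This contradicts (4.8).

Thus (4.7) fails for $s=r+1$, $\kappa=k+2$. Since $k\le r$, we have $p+1+s\kappa\le(p+r)^3$, and so

$$60(k+1)\log(p+r)>\ell/4 .$$

Finally, $\ell\ge p/(1000q)>p/(512000\,\alpha)$, which gives (4.1). ∎

## 5. Discussion

**Remark 1. The cost is due to the veto.**

Let $v$ be totally balanced with worths in $\{0\}\cup[1,2^p]$. Then $v$ is monotone. For $0\le e\le p$, let the coalitions with $v(S)\ge2^e$ control a constraint $x_e\le1$, and maximize $2x_0+\sum_{e\ge1}2^ex_e$. This linear program has size $O(p)$ and 2-approximates $v$, but it need not satisfy (I). So a few committees can store an approximation to any such game. The exponential cost comes from the condition that guarantees a core.

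**Remark 2. Equalities under committee control.**

Maximize $-x$ subject to $x=1$, with the constraint controlled by the unanimous vote of two players. Each player alone is worth $0$ and the pair is worth $-1$, so the core is empty. The committee theorem of [5] therefore needs a restriction on equalities, such as (II).

**Remark 3. Graded control.**

For $j\in C_1$, the proof used only that $a_j(S)$ is nondecreasing in $S$ and vanishes when $i(j)\notin S$. Theorem 1 holds for all right-hand sides of this kind. They include the individual shares in any nonnegative population monotonic allocation scheme [20], so a game with such a scheme has size at most $2p$ in the wider model.

**Remark 4. Terms with many arguments.**

The direct market [18] gives an exact program of size $O(p)$ with one homogeneous term of arity $p$. By Theorem 1, for fixed $\alpha$ the arity cannot in general be lowered to $o(p/\log p)$ while the size stays polynomial. We have not determined the exact dependence on $k$ when $k$ grows.

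## 6. A Matching Construction

Let $\mathcal G_p$ denote the class of totally balanced games on $p$ players with all worths in $\{0\}\cup[1,2^p]$. It contains the games of Theorem 1.

**Theorem 2.** *For every $\alpha\ge1$, every $v\in\mathcal G_p$ is $\alpha$-approximated by a linear program of size $O(p^22^{4p/\alpha})$ that satisfies (I)–(IV).*

*Proof.* If $\alpha<2$, maximize $\sum_T v(T)x_T$ subject to $\sum_{T\ni i}x_T\le[i\in S]$. This program is exact and has size $O(2^p)$.

If $\alpha\ge2$, put $a=\lfloor\alpha/2\rfloor$. Divide $P$ into $\lceil p/a\rceil\le4p/\alpha+1$ groups of at most $a$ players. The *profile* of a coalition $T$ with $v(T)>0$ is the pair $(J,e)$, where $J$ is the set of groups that $T$ meets and $e=\lceil\log v(T)\rceil$.

Introduce a variable $u_i$ for each player. Introduce a variable $x_{iJe}$ whenever some coalition containing $i$ has profile $(J,e)$. The program is

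$$\begin{aligned}
\text{MAXIMIZE } &\sum 2^e x_{iJe}\\
\text{subject to } &u_i\le1,\qquad x_{iJe}\le1,\\
&\sum_{i,\,e,\,J\ni G}x_{iJe}-\sum_{i\in G}u_i\le0\quad\text{for each group }G.
\end{aligned}$$

Player $i$ controls $u_i\le1$. The constraint $x_{iJe}\le1$ is released by any coalition that contains some $T\ni i$ of profile $(J,e)$, so $i$ has a veto. The size is as stated.

If $v(S)>0$, let $(J,e)$ be the profile of $S$. Take $u=1_S$ and set $x_{iJe}=1$ for one $i\in S$. This gives $w(S)\ge2^e\ge v(S)$.

Conversely, take any solution feasible for $S$. For each positive $x_{iJe}$, choose $T_{iJe}\subset S$ of profile $(J,e)$. By the group constraints, the chosen coalitions containing any given player have total weight at most $a$. Let $y$ be a core vector of the subgame on $S$; it is nonnegative. Then

$$\sum2^ex_{iJe}\le2\sum x_{iJe}\,v(T_{iJe})\le2\sum x_{iJe}\,y(T_{iJe})\le2a\,y(S)\le\alpha\,v(S).\qquad∎$$

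Theorems 1 and 2 together give the following.

**Corollary.** *Fix $k\ge0$. Let $r_k(p,\alpha)$ be the least $r$ such that every game in $\mathcal G_p$ is $\alpha$-approximated by a program satisfying (I)–(IV), of size at most $r$ and arity at most $k$. Then, uniformly in $p\ge2$ and $\alpha\ge1$,*

$$\log\big(p+r_k(p,\alpha)\big)=\Theta\big(p/\alpha+\log p\big).$$

*In particular, $r_k(p,\alpha(p))$ is polynomially bounded if and only if $\alpha(p)=\Omega(p/\log p)$.*

## 7. Exact Representation

For $\alpha=1$, one might suppose that a linear program needs roughly one variable or constraint per coalition. This is false even without committees.

**Theorem 3.** *Every totally balanced game on $p$ players, with arbitrary real worths, is the game of an individually controlled linear program of size $O(1.65^p)$. Some totally balanced games require linear programs of size at least $2^{p/2+1}-2$, even with committees.*

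The lower bound is a routine dimension count. The upper bound rests on the next lemma. Its division into near and far entries is modeled on arguments for low-dimensional polytopes [19, 14]. Adding a large multiple of an intersection matrix is in the spirit of [10].

**Lemma 4.** *Let $M(U,T)$ be a nonnegative matrix of rank at most $p+1$, indexed by two families $\mathcal U,\mathcal T\subset2^P$. Let $\mathcal R\subset2^P$, and let $\Delta\ge1$ be an integer. Suppose each $T\in\mathcal T$ contains a set $R(T)\in\mathcal R$, and each $R\in\mathcal R$ is disjoint from at most $\Delta$ members of $\mathcal U$. Then for all sufficiently large $\Lambda$,*

$$\operatorname{rk}_+\big(M(U,T)+\Lambda|U\cap T|\big)=O\big(p(|\mathcal R|+\Delta)\big).$$

*Proof.* Let $\mathcal U_R$ consist of the members of $\mathcal U$ disjoint from $R$. Say that a map $\psi:\mathcal U\to\{1,\dots,2\Delta\}$ *isolates* $U$ in $\mathcal U_R$ if no other member of $\mathcal U_R$ has the same image. A random map does so with probability at least $1/2$. There are at most $4^p$ pairs $(R,U)$ with $U\in\mathcal U_R$. Hence there are maps $\psi_1,\dots,\psi_{2p+1}$ such that, for each pair, one of them isolates $U$ in $\mathcal U_R$.

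For each $R$, place every $U\in\mathcal U_R$ in the *slot* $(j,\psi_j(U))$, where $\psi_j$ is the first map that isolates it. A slot $(j,b)$ then has at most one occupant, denoted $U_R(j,b)$. Define

$$M'(U,T)=\sum_{j,b}[\psi_j(U)=b]\ M\big(U_{R(T)}(j,b),\,T\big),$$

with empty slots contributing zero. Then $\operatorname{rk}_+M'\le2\Delta(2p+1)$.

Suppose $U\in\mathcal U_{R(T)}$. Any occupant of a slot $(j,\psi_j(U))$ is isolated by $\psi_j$, so it must be $U$ itself. Since $U$ occupies exactly one slot, $M'(U,T)=M(U,T)$.

Now restrict attention to the columns with $R(T)=R$. There the rows of $M-M'$ are linear combinations of rows of $M$, and they vanish for $U\in\mathcal U_R$. So on these columns $M-M'$ is a sum of $p+1$ products $a(U)b(T)$, in each of which $a$ vanishes on $\mathcal U_R$.

Put $\chi(U)=|U\cap R|$. Choose $K$ so large that $|a|\le K\chi$ and $|b|\le K$ for all these products and all $R$. The identity

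$$ab+K^2\chi=\tfrac12(K\chi+a)(K+b)+\tfrac12(K\chi-a)(K-b)$$

shows that, with $\Lambda_0=(p+1)K^2$,

$$\operatorname{rk}_+\big(M-M'+\Lambda_0|U\cap R(T)|\big)\le2(p+1)|\mathcal R| .$$

For $\Lambda\ge\Lambda_0$, what remains is

$$\Lambda|U\cap T|-\Lambda_0|U\cap R(T)|=\sum_{i\in P}[i\in U]\,\big(\Lambda[i\in T]-\Lambda_0[i\in R(T)]\big),$$

which has nonnegative rank at most $p$. ∎

**Proof of Theorem 3.** For each $S$, take a core vector of the subgame on $S$. Extend it to $y^S\in\mathbb R^P$ by coordinates so large that $y^S(T)\ge v(T)$ for every $T\subset P$. With $U=P\setminus S$, the matrix

$$M(U,T)=y^S(T)-v(T)$$

is nonnegative and has rank at most $p+1$. Raising the coordinates outside $S$ by a further $\Lambda$ adds $\Lambda|U\cap T|$ to it.

Split the matrix into blocks according to $u=|U|$ and $t=|T|$. Lemma 4 applies equally to the transpose, so we may suppose $u\le t$. Put

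$$\rho=\lfloor\min(0.9u,\ 2p/7)\rfloor .$$

Let $\mathcal R$ consist of $\lceil p\binom p\rho/\binom t\rho\rceil$ independent random sets of size $\rho$. A given $t$-set contains none of them with probability at most $e^{-p}$, so some choice serves every $t$-set. We may take $\Delta=\max\{1,\binom{p-\rho}u\}$.

We first bound $\Delta$. If $\rho=\lfloor2p/7\rfloor$, then $\Delta\le2\cdot2^{5p/7}=O(1.645^p)$. Otherwise $\rho=\lfloor0.9u\rfloor$. The number $x=0.645$ satisfies $x(1+x)^{0.9}>1$, and so

$$\binom{p-\rho}{u}\le x^{-u}(1+x)^{p-\rho}\le1.645^{\,p+1}.$$

To bound $|\mathcal R|$, let $\operatorname{ent}$ denote binary entropy. Since $t\ge\rho/0.9$ and $\operatorname{ent}(0.9)/0.9>0.52$, the standard entropy estimates give $\binom t\rho\ge2^{0.52\rho}/(p+1)$. Hence

$$|\mathcal R|=O(p^2)\,2^{\,p\operatorname{ent}(\rho/p)-0.52\rho}.$$

The function $\operatorname{ent}(x)-0.52x$ increases on $[0,2/7]$ and stays below $0.715$ there. Also $2^{0.715}<1.645$.

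Summing over the $(p+1)^2$ blocks, with one large $\Lambda$, we obtain for the raised vectors $y^S$ a factorization

$$y^S(T)-v(T)=\mu^S\cdot\beta^T,\qquad\mu^S,\beta^T\in\mathbb R^N_+,\quad N=O(1.65^p).$$

As in [21], this yields a program in nonnegative variables $x\in\mathbb R^P$, $\beta\in\mathbb R^N$, $z^+$ and $z^-$:

$$\begin{aligned}
\text{MAXIMIZE }& z^+-z^-\\
\text{subject to }& x_i=1 &&\text{(controlled by } i),\\
& y^S\cdot x-\mu^S\cdot\beta-z^++z^-=0 &&\text{(all } S\subset P).
\end{aligned}$$

Of the homogeneous equations we retain only a basis, which has at most $N+p+1$ members. A coalition $T$ attains $v(T)$ with $x=1_T$ and $\beta=\beta^T$. It can do no better, because the equation for $S=T$ gives $z^+-z^-\le y^T(T)=v(T)$. This proves the upper bound.

For the lower bound, note that a linear program with $n$ variables and $n'$ constraints has $(n+1)(n'+1)-1$ real coefficients. There are finitely many choices of committees and constraint types, and for each choice the game is a semialgebraic function of the coefficients.

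On the other hand, the totally balanced games contain an open subset of $\mathbb R^{2^p-1}$. Indeed, for all games near $v(S)=|S|^2$, equal division lies in the core of every subgame. Some such game therefore requires $(n+1)(n'+1)\ge2^p$, and hence $n+n'\ge2^{p/2+1}-2$. ∎

The best base for exact linear representation thus lies between $\sqrt2$ and $1.65$. We leave its value open.
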